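\documentclass[a4paper, 12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath,amsthm}

\begin{document}

\title{An Elementary Proof of Flocking for Agents with Balanced Asymmetric Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}-- We give a short proof of the flocking theorem of Shi,
Wang and Chu. The agents are point masses that match velocities over a fixed,
weakly connected, weight balanced directed graph. Every pair also interacts
through a nonnegative differentiable potential that blows up at zero and at
infinite distance. We show that the agents never collide and that, along every
motion defined for all time, their velocities tend to that of the center of
mass. If the potentials are continuously differentiable, the gradient of each
agent's potential tends to zero as well. Both limits come from averaging over
one unit of time. No invariance principle, Barb\u{a}lat lemma, matrix theory
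or bound on accelerations is used. The original statement calls the final
configuration a minimizer, whereas its proof shows that it is a critical
point. Two examples show that ``critical point'' cannot be replaced by
``minimizer'', and that criticality can fail if the potentials are only
differentiable.

\textbf{Keywords}---Flocking, multi-agent systems, asymmetric interactions,
weight balance, collision avoidance, time averaging.

\section{Introduction}

A group of agents flocks when its members stay together, do not collide, and
approach a common velocity. These requirements correspond to the three
steering rules of Reynolds \cite{Reynolds}. Tanner {\it et al.} \cite{Tanner}
met them for double integrators by combining pair potentials with velocity
matching over an undirected graph. Shi, Wang and Chu \cite[Theorem 1]{SWC}
allowed unequal masses, any dimension, and a directed graph with balanced
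weights. Their proof studies the spectrum of the symmetrized Laplacian and
applies LaSalle's invariance principle. It then identifies the invariant set
by means of the range of an incidence matrix and a lemma on the intersection
of two subspaces.

Several other methods are available for systems of this type. Olfati-Saber
\cite{OS} applied LaSalle's principle in a frame moving with the center of
mass. Combined with the sum of squares formula for balanced graphs of
Olfati-Saber and Murray \cite{OSM}, this gives the simplest earlier route to
the theorem that we know. It removes the linear algebra, but leaves the
convergence to the invariance principle, and so to the theory of limit sets
and continuous dependence on initial data \cite{Khalil}. Recent work such as
\cite{Ban} relies on the same principle. A second method is to prove that a
quantity such as the kinetic energy is integrable and uniformly continuous in
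time, so that Barb\u{a}lat's lemma applies. Kim and Peszek \cite{KP}, for
instance, split its derivative into an integrable part and a bounded part. A
third method adds a small cross term to the energy, and is used with twice
differentiable potentials \cite{BBJ, ST}.

The proof below replaces these tools by one observation. Late in the motion,
the agents hardly move relative to their center of mass during a unit of time,
so the potential energy hardly changes. Since the total energy cannot grow,
the kinetic energy at the end of that interval exceeds its average by very
little, and this average tends to zero. Newton's law, averaged over the same
interval, then shows that the forces vanish, provided that they are continuous
functions of the positions.

We take the energy function from \cite{Tanner, SWC}, the sum of squares from
\cite{OSM}, and the moving frame from \cite{OS}. Deducing equilibrium from
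square integrability of time derivatives is classical; see Haraux and Jendoubi
\cite[Chapter 6]{HJ}. Comparing a function with its average over a time window
is the idea behind the direct proof of Barb\u{a}lat's lemma by Farkas and
Wegner \cite{FW}. Our contribution is the shortcut described above, in which
monotonicity of the energy lets a window of fixed length do all the work.

Section 2 describes the model, and Section 3 contains the theorem, its proof,
and the version with velocity damping. Section 4 gives two examples that
delimit what can be said about the final configuration. Section 5 concludes.

\section{Problem Formulation}

There are $N\geq 2$ agents in $R^n$. Agent $i$ has mass $m_i>0$, position
$x^i$ and velocity $v^i$. We write $x^{ij}=x^i-x^j$, and $x$, $v$ for the
stacked vectors. Each pair $i\neq j$ has a potential $V^{ij}=V^{ji}$. The
potential of agent $i$ and the potential energy of the group are
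\[
V^i=\sum_{j\neq i}V^{ij}(\|x^{ij}\|),\qquad
U=\sum_{i<j}V^{ij}(\|x^{ij}\|).
\]
Under the control law of \cite{SWC}, the agents obey
\begin{equation}
\dot x^i=v^i,\qquad
m_i\dot v^i=-\sum_{j=1}^N w_{ij}(v^i-v^j)-\nabla_{x^i}V^i,
\label{model}
\end{equation}
with constant weights $w_{ij}\geq0$ that need not be symmetric. The two forces
within each pair are opposite, so
\begin{equation}
\nabla_{x^i}V^i=\nabla_{x^i}U,\qquad \sum_{i}\nabla_{x^i}V^i=0.
\label{pairs}
\end{equation}

A {\it motion} is a differentiable solution of (\ref{model}), with distinct
positions, on an interval $[0,\tau)$, where $0<\tau\leq\infty$. If
$\tau=\infty$, we call $y$ a {\it final configuration} of the motion when
$x^{ij}(t_k)\to y^i-y^j$ for all $i,j$ along some sequence $t_k\to\infty$.

\section{Main Results}

We work under the hypotheses of \cite{SWC}, except that we do not require
$V^{ij}$ to have a unique minimum.

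\textbf{Assumption 1}: (Potentials) Each $V^{ij}:(0,\infty)\to[0,\infty)$ is
differentiable, and $V^{ij}(r)\to\infty$ as $r\to0$ and as $r\to\infty$.

\textbf{Assumption 2}: (Weak connectivity) Any two agents are joined by a
chain in which consecutive agents $i,j$ satisfy $w_{ij}+w_{ji}>0$.

\textbf{Assumption 3}: (Weight balance) $\sum_jw_{ij}=\sum_jw_{ji}$ for every
$i$.

Collecting the coefficient of each $a_i$, we see that Assumption 3 gives
\begin{equation}
\sum_{i,j}w_{ij}(a_i-a_j)=0
\label{balance}
\end{equation}
for any numbers or vectors $a_1,\dots,a_N$.

\subsection{Ideal Case}

\subsubsection{Stability Analysis and Common Velocity}

\textbf{Theorem 1}: Under Assumptions 1--3, every motion of (\ref{model}) on
$[0,\tau)$ has the following properties.

(a) The velocities are bounded, and $d_1\leq\|x^{ij}(t)\|\leq d_2$ for all $t$
and all $i\neq j$. The constants $d_1,d_2>0$ depend only on the system and the
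initial state.

(b) If $\tau=\infty$, every $v^i(t)$ tends to
$v_f=\sum_jm_jv^j(0)/\sum_jm_j$.

(c) If $\tau=\infty$ and the $V^{ij}$ are continuously differentiable, then
$\nabla_{x^i}V^i(x(t))\to0$ for every $i$. Hence all these gradients vanish at
every final configuration.

\medskip
\textbf{Proof}: {\it Step 1: Momentum and energy.} Sum the force equations in
(\ref{model}). By (\ref{pairs}) and (\ref{balance}), $\sum_im_iv^i$ is
constant. Replacing $x^i$ by $x^i-tv_f$ and $v^i$ by $v^i-v_f$ does not change
(\ref{model}), so we may assume that $\sum_im_iv^i=0$ and $v_f=0$.

Let $T=\frac12\sum_im_i\|v^i\|^2$ and $J=T+U$. Using
\[
2v^i\cdot(v^i-v^j)=\|v^i-v^j\|^2+\|v^i\|^2-\|v^j\|^2
\]
and (\ref{balance}) with $a_i=\|v^i\|^2$, we find
\begin{equation}
\dot J=-\sum_{i,j}w_{ij}\,v^i\cdot(v^i-v^j)
=-\frac12\sum_{i,j}w_{ij}\|v^i-v^j\|^2 .
\label{energy}
\end{equation}
Thus $T$ and all the $V^{ij}$ are at most $J(0)$, and (a) follows from
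Assumption 1.

{\it Step 2: The agents hardly move in unit time.} Let $\tau=\infty$. Since
$J\geq0$, (\ref{energy}) shows that $v^i-v^j$ is square integrable on
$[0,\infty)$ whenever $w_{ij}>0$. Adding along chains, we get the same for
every pair, and then for $v^i=\sum_jm_j(v^i-v^j)/\sum_jm_j$. Therefore, as
$t\to\infty$, we have $\int_{t-1}^tT\,ds\to0$ and, by the Cauchy--Schwarz
inequality,
\[
\max_{t-1\leq s\leq t}\|x(s)-x(t)\|
\leq\Big(\int_{t-1}^t\|v\|^2ds\Big)^{1/2}\to0 .
\]
A continuous function $F$ of the relative positions is uniformly continuous on
the compact set where all $\|x^{ij}\|$ lie in $[d_1,d_2]$. Hence
\begin{equation}
\int_{t-1}^tF(x(s))\,ds-F(x(t))\to0 .
\label{freeze}
\end{equation}

{\it Step 3: Averaging.} As $J$ is nonincreasing,
$J(t)\leq\int_{t-1}^tJ\,ds$. Subtracting $U(x(t))$ and using (\ref{freeze})
with $F=U$, we get
\begin{equation}
T(t)\leq\int_{t-1}^tT\,ds+\Big[\int_{t-1}^tU(x(s))\,ds-U(x(t))\Big]\to0 .
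\label{kinetic}
\end{equation}
This is (b). Under the hypothesis of (c), integrate (\ref{model}) over the
same interval. Since $v\to0$,
\begin{equation}
\int_{t-1}^t\nabla_{x^i}V^i\,ds
=m_i\big(v^i(t-1)-v^i(t)\big)-\sum_jw_{ij}\int_{t-1}^t(v^i-v^j)\,ds\to0 .
\label{force}
\end{equation}
Now (\ref{freeze}) with $F=\nabla_{x^i}V^i$ gives (c). \hfill$\square$

\medskip
\textbf{Remark 1}: The hypothesis in (c) is implicit in \cite{SWC}, because
the form of LaSalle's principle cited there \cite{Khalil} assumes a locally
Lipschitz vector field. Example 2 shows that it cannot be dropped. Parts (a)
and (b) need no such hypothesis. They hold even if the forces are
discontinuous or locally unbounded, since (\ref{kinetic}) uses only the
continuity of $U$. Part (b) also contains Theorem 2 of \cite{SWC}, which
identifies the common velocity.

\textbf{Remark 2}: Existence of motions is taken for granted in \cite{SWC}.
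For continuously differentiable potentials it follows from (a) and a standard
fact \cite[Chapter II]{Hartman}: a continuous vector field on an open set has
a maximal solution through each point, and such a solution exists for all
$t\geq0$ unless it leaves every compact subset in finite time. So in this case
every initial state with distinct positions starts a motion, and every motion
extends to $[0,\infty)$.

\subsubsection{Final Configuration}

Theorem 1 of \cite{SWC} describes the final configuration as minimizing the
potentials of all agents. What is proved there under this name is the system
of equations $\nabla_{x^i}V^i=0$, which is conclusion (c). Nothing more can be
said about the final configurations of all motions.

\textbf{Corollary 1}: Let Assumptions 1--3 hold with continuously
differentiable potentials. A configuration is a final configuration of some
motion if and only if it is a critical point of $U$.

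\textbf{Proof}: Final configurations are critical by Theorem 1(c) and
(\ref{pairs}). Conversely, if $y$ is critical, then $x(t)=y$, $v(t)=0$ is a
motion. \hfill$\square$

\textbf{Remark 3}: For such a system, the literal minimization claim therefore
holds exactly when all critical points of $U$ are minimizers in the sense
claimed. Whenever it holds, it follows from Theorem 1. Example 1 shows that it
is false in general.

\subsection{Nonideal Case}

Suppose now that agent $i$ also feels a damping force $-k_iv^i$ with $k_i>0$,
which is added to the right side of the force equation in (\ref{model}). The
same argument gives Theorem 3 of \cite{SWC}, with the final configuration
understood as above, and connectivity is no longer needed.

\textbf{Theorem 2}: Under Assumptions 1 and 3, statements (a)--(c) of Theorem
1 hold for the damped system, with $v_f$ replaced by $0$.

\textbf{Proof}: Stay in the original frame. The right side of (\ref{energy})
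gains the term $-\sum_ik_i\|v^i\|^2$. This gives (a), and shows directly that
$v$ is square integrable. So (\ref{freeze}) and (\ref{kinetic}) hold as
before. The right side of (\ref{force}) gains the term
$-k_i\int_{t-1}^tv^i\,ds$, which tends to zero. \hfill$\square$

If the controller compensates for the damping by adding $k_iv^i$, the closed
loop is (\ref{model}) again and Theorem 1 applies.

\section{Examples}

The two examples are not used in the proofs above. They show that the wording
and the hypothesis of Theorem 1(c) are both needed. In each, $N=3$, the masses
are arbitrary, and the weights are any that satisfy Assumptions 2 and 3. The
potentials have unique minima, as required in \cite{SWC}.

\textbf{Example 1}: (A final configuration need not be a local minimizer.)
Collinear equilibria of three agents are well known; see \cite{Ban} for the
Lennard-Jones case. Take $n=2$ and give every pair the potential used in the
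simulations of \cite{SWC},
\[
V(r)=\ln r+\frac{5}{2r^2},\qquad V'(r)=\frac{r^2-5}{r^3}.
\]
Place the agents at $(-a,0)$, $(0,0)$ and $(a,0)$, where $a=\sqrt{15}/2$. Then
$V'(a)=-5/(4a^3)=-V'(2a)$, so the net force on each agent is zero. By
Corollary 1 this is a final configuration. Now move the middle agent to
$(0,h)$ with $0<h^2<5/4$. Two distances increase from $a$ to
$\sqrt{a^2+h^2}<\sqrt5$, and the third is unchanged. Since $V$ is strictly
decreasing on $(0,\sqrt5)$, each of $V^1$, $V^2$, $V^3$ and $U$ strictly
decreases.

\textbf{Example 2}: (With merely differentiable potentials, a final
configuration need not be critical.) We choose the motion first and fit the
potentials to it. Take $n=1$, start the clock at $t=1$, and set
\[
r_{12}(t)=1+\int_t^\infty\frac{2+\sin s}{s^2}\,ds,\qquad
r_{23}(t)=1+\int_t^\infty\frac{2-\sin s}{s^2}\,ds,
\]
and $r_{13}=r_{12}+r_{23}=2+4/t$. Let $x^1<x^2<x^3$ have these distances, with
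center of mass at the origin, and let $v^i=\dot x^i$. The functions
$f_i=m_i\dot v^i+\sum_jw_{ij}(v^i-v^j)$ tend to zero, and their sum is zero by
(\ref{balance}). Put
\[
g_{12}=f_1-\sin t,\qquad g_{23}=-f_3-\sin t,\qquad g_{13}=\sin t .
\]
Then $f_1=g_{12}+g_{13}$, $f_2=g_{23}-g_{12}$ and $f_3=-g_{23}-g_{13}$. So
(\ref{model}) holds provided that $(V^{ij})'(r_{ij}(t))=g_{ij}(t)$. Since
$\dot r_{ij}<0$, we can arrange this by defining $V^{ij}$ on
$[r_{ij}(\infty),r_{ij}(1)]$ through
\[
V^{ij}(r_{ij}(t))=C+\int_t^\infty g_{ij}\,|\dot r_{ij}|\,ds,
\qquad 1\leq t\leq\infty,
\]
with $C$ so large that all these values exceed 1.

If $p$ is continuous and periodic, integration by parts shows that
$t\int_t^\infty(p(s)+o(1))s^{-2}ds$ tends to the mean of $p$. Hence the right
derivative of $V^{ij}$ at $r_{ij}(\infty)$, namely
\[
\lim_{t\to\infty}
\frac{\int_t^\infty g_{ij}\,|\dot r_{ij}|\,ds}{\int_t^\infty|\dot r_{ij}|\,ds},
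\]
exists. It equals $-1/4$, $1/4$ and $0$ for $ij=12$, $23$ and $13$,
respectively. Each $V^{ij}$ is thus differentiable on its closed interval.
Extend it to $(0,\infty)$, matching the values and slopes at both ends, so
that it satisfies Assumption 1 and vanishes at exactly one point. The final
configuration of our motion has distances $1$, $1$, $2$, and there
\[
\nabla_{x^1}V^1=-(V^{12})'(1)-(V^{13})'(2)=\frac14\neq0 .
\]

\section{Conclusions}

Under Assumptions 1--3, the flocking theorem of Shi, Wang and Chu follows from
the momentum and energy identities and two averages over a unit of time. The
average of the energy aligns the velocities along every motion defined for all
time. For continuously differentiable potentials, the average of Newton's law
shows that every final configuration is a critical point. Every critical point
then occurs as a final configuration, so this conclusion cannot be
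strengthened to minimization in general. The same argument covers the damped
system.

\end{document}
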